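# Unbalanced spline wavelets: greedy knot selection finds a nearly sparsest basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inserting knots one at a time into a spline space, and orthogonalising after each insertion, produces an orthonormal basis. For piecewise constants, these are the Unbalanced Haar bases. We consider discrete splines of any fixed order on $n$ equispaced points, with the knots chosen by forward stepwise regression until none is left. We prove that for every input vector and every $0<p<2$, the $\ell_p$ norm of the resulting coefficients is within a constant factor of its minimum over all orderings of the knots. The constant depends only on $p$ and the spline order. No balance, spacing or incoherence condition is needed.

We then consider iid Gaussian noise of known variance, with the basis selected from the noisy data. Hard thresholding at the universal level attains the minimax rate $(\log n/n)^{2s/(2s+1)}$ over the free-knot approximation class of each index $s>0$. If the threshold is raised by any fixed factor, the estimator also satisfies an oracle inequality, with a factor $\log^2 n$, against all piecewise polynomials of the same order. It is computable in $O(n^2)$ operations.

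**Keywords:** best basis, forward stepwise regression, free-knot splines, MARS, oracle inequality, Unbalanced Haar wavelets.

## 1 Introduction

Suppose that we wish to recover a vector $f\in\mathbb R^n$, typically the values of a function on an equispaced grid, from

$$X_i=f_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\varepsilon_i$ are iid $N(0,\sigma^2)$ and $\sigma$ is known. When the smoothness of $f$ varies across its domain, it is attractive to let the data choose the basis in which $f$ is estimated.

Fryzlewicz (2007) does this with the Unbalanced Haar (UH) wavelets of Girardi and Sweldens (1997). Breakpoints are selected greedily from the top down, the transform is completed however small the coefficients become, and thresholding comes last. That paper leaves two basic matters unresolved. The first is whether greedy selection delivers the sparsity that motivates it. Its risk bound is derived for a non-random basis obeying a balance condition, and does not use the selection rule. The second is smoothness. Its Section 7.3 sees no evident top-down route to wavelets that annihilate higher-degree polynomials, and turns to a bottom-up scheme.

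Later work shows why the second matter is hard. For a piecewise linear signal, the best single kink can be far from every true kink (Baranowski et al., 2019). Existing remedies change the search. They scan subintervals, as in that paper, merge many regions at once from the bottom up (Fryzlewicz, 2018; Maeng and Fryzlewicz, 2024), or look ahead (Fryzlewicz, 2026). For greedy regression trees, Xu et al. (2026) obtain near-minimax rates by assuming that every cell has a split removing a fixed share of its variation.

There is, however, an old top-down candidate: add the spline knot that most reduces the residual sum of squares, refit, and repeat. This is the forward step of TURBO (Friedman and Silverman, 1989) and of univariate MARS (Friedman, 1991); see also Stone et al. (1997). General results on greedy algorithms do not show that it competes with the best choice of knots. The bounds of Natarajan (1995) and Das and Kempe (2011) deteriorate with the conditioning of the dictionary, and neighbouring truncated powers are almost collinear. Barron et al. (2008) and Siegel and Xu (2022) give rates on classes built from the convex hull of the dictionary. Santin et al. (2023) bound the uniform error of the corresponding kernel interpolation rule, known as $f/P$-greedy, in terms of a Hilbert space norm of the target.

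In this paper, we treat stepwise knot insertion as a transform, to be completed and then thresholded. For discrete splines of any fixed order on an equispaced grid, we prove the following.

* For every vector, the greedy basis is within a constant factor of the sparsest basis in the library, in each $\ell_p$ with $0<p<2$. A noiseless signal with $k$ polynomial pieces is fitted exactly after $O(k\log n)$ steps (Theorem 4.1).
* In model (1), universal thresholding in the basis selected from the same data attains the minimax rate, including its logarithm, on every free-knot approximation class. A threshold larger by any fixed factor gives an oracle inequality with a factor $\log^2n$ for every signal (Theorem 3.1).

Rates of this kind are known for other methods, such as wavelet shrinkage (Donoho and Johnstone, 1994) and penalised model selection (Birgé and Massart, 2001). To our knowledge, neither these rates nor a near-best basis property had been established for one-knot-at-a-time forward selection of splines of positive degree.

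Section 2 defines the transform, Section 3 gives the risk theory, and Section 4 treats basis selection. The proofs follow.

## 2 Unbalanced spline wavelets

### 2.1 Unbalanced spline vectors

Fix an order $r\ge1$, let $n>r$, and put $N=n-r$. Vectors in $\mathbb R^n$ are extended by zero to $\mathbb Z$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I_J$ for the indicator of a set $J$, and $\mathbb I_t$ for that of a point. The difference operator and its adjoint are

$$\nabla v(i)=v(i)-v(i-1),\qquad \nabla_*v(i)=v(i)-v(i+1).$$

For a knot set $T\subset\{1,\dots,N\}$, let

$$S_T=\{v\in\mathbb R^n:\ \nabla_*^rv(t)=0\text{ for all }t\in\{1,\dots,N\}\setminus T\}.$$

This space has dimension $r+|T|$, and $S_\emptyset$ consists of the polynomials of degree less than $r$. For $r=1$, the elements of $S_T$ are step functions. For $r=2$, they are the sampled continuous piecewise linear functions with kinks at $t+1$, $t\in T$. In general they are the discrete splines of Mangasarian and Schumaker (1971), which also underlie trend filtering (Tibshirani, 2014).

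For $t\in\{1,\dots,N\}\setminus T$, let $\psi_{T,t}$ be a unit vector in $S_{T\cup\{t\}}$ orthogonal to $S_T$. It is unique up to sign. Given an ordering $t_1,\dots,t_N$ of $\{1,\dots,N\}$, set

$$T_m=\{t_1,\dots,t_m\},\qquad \psi_m=\psi_{T_{m-1},t_m}.$$

The spaces $S_{T_m}$ are nested, so $\psi_1,\dots,\psi_N$ is an orthonormal basis of $S_\emptyset^\perp$. We call it an *unbalanced spline basis* of order $r$. For $r=1$, we recover the UH bases. The analogous systems on an interval, with prescribed knots, are studied by Gevorkyan and Kamont (2004) and Passenbrunner (2014). Atkinson et al. (2011) combine a different orthogonal construction with greedy knot removal.

**Example.** For $r=2$, $n=5$ and the ordering $(2,1,3)$,

$$\psi_1=\frac{(4,-1,-6,-1,4)}{\sqrt{70}},\qquad \psi_2=\frac{(6,-12,5,2,-1)}{\sqrt{210}},\qquad \psi_3=\frac{(0,0,1,-2,1)}{\sqrt6}.$$

The new kink of $\psi_2$ lies to the left of the first kink, yet $\psi_2$ does not vanish to the right of it. For $r\ge2$, a knot does not split the problem into independent halves.

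### 2.2 The greedy transform

For an input $x\in\mathbb R^n$ and $m=1,\dots,N$, choose

$$t_m=\operatorname*{argmax}_{t\notin T_{m-1}}|\langle x,\psi_{T_{m-1},t}\rangle|,\qquad d_m=\langle x,\psi_m\rangle,\tag{2}$$

taking the smallest $t$ in case of a tie. Adding the knot $t$ to $T$ reduces the residual sum of squares by $\langle x,\psi_{T,t}\rangle^2$, so (2) is ordinary forward stepwise regression. For $r=1$, it gives the top-down UH basis with no balance restriction.

**Proposition 2.1** *For fixed $r$, the knots $t_m$, vectors $\psi_m$ and coefficients $d_m$ can all be computed in $O(n^2)$ arithmetic operations.*

## 3 Function estimation via unbalanced spline thresholding

### 3.1 The estimation algorithm

Fix $a\ge1$ and put $\lambda=\sigma(2a\log n)^{1/2}$. The choice $a=1$ is the universal threshold.

1. Apply (2) to the data $X$, for all $N$ steps.
2. Discard the coefficients with $|d_m|\le\lambda$.
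3. With $P_\emptyset$ the orthogonal projection onto $S_\emptyset$, return

$$\hat f=P_\emptyset X+\sum_{m:\,|d_m|>\lambda}d_m\psi_m.\tag{3}$$

The same observations choose the basis and estimate the coefficients. In particular, the $\langle\varepsilon,\psi_m\rangle$ cannot be treated as independent Gaussians.

### 3.2 Mean-square risk theory

A vector has *$k$ pieces* if $\{1,\dots,n\}$ can be divided into at most $k$ intervals, on each of which it is a polynomial of degree less than $r$. No continuity is required. Let $\Delta_k(f)$ be the Euclidean distance from $f$ to the set of such vectors. The free-knot approximation classes are

$$\mathcal A^s(B)=\{f\in\mathbb R^n:\ n^{-1/2}\Delta_k(f)\le Bk^{-s}\text{ for all }k\ge1\},\qquad s,B>0.$$

For suitable $B$, they contain the samples of any piecewise Hölder function with exponent $s\le r$ and finitely many breaks. With $s=r$, they contain the samples of any function whose $(r-1)$th derivative has bounded variation (DeVore, 1998).

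An *atom* is a unit vector in $\mathbb R^n$ which is a polynomial of degree less than $r$ on one interval and zero elsewhere. Define

$$K(f,\lambda)=\inf\Big\{\Big\|f-\pi-\sum_jc_j\varphi_j\Big\|^2+\lambda^2\sum_j\log\big(1+\min(|c_j|/\lambda,\,n)\big)\Big\},\tag{4}$$

where the infimum is over $\pi\in S_\emptyset$ and finite linear combinations of atoms $\varphi_j$.

**Theorem 3.1** *Consider model (1), and fix $r\ge1$, $a\ge1$ and $\delta>0$. For all $n>r$ and $f\in\mathbb R^n$, the estimator (3) satisfies*

$$\mathbb E\|\hat f-f\|^2\le C_{r,a,\delta}\big\{K(f,\lambda)+\sigma^2(1+n^{1-a+\delta})\big\}.\tag{5}$$

*Moreover, the following hold.*

1. *If $a>1$, then*
$$\mathbb E\|\hat f-f\|^2\le C_{r,a}\min_{k\ge1}\big\{\Delta_k(f)^2+\sigma^2k\log^2n\big\}.$$

2. *For every $a\ge1$ and $s,B>0$,*
$$\sup_{f\in\mathcal A^s(B)}\frac1n\mathbb E\|\hat f-f\|^2\le C_{r,a,s,B,\sigma}\Big(\frac{\log n}{n}\Big)^{2s/(2s+1)}.$$
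*No estimator achieves a smaller order on $\mathcal A^s(B)$ as $n\to\infty$.*

The estimator uses neither $s$ nor $B$. With $r=2$, for example, it is continuous and piecewise linear, and has risk $O((\log n/n)^{4/5})$ for functions whose derivative has bounded variation. The exponent in the UH bound of Fryzlewicz (2007) is at most $2/3$.

The logarithm in part 2 is necessary on $\mathcal A^s(B)$, although not on the smaller Hölder balls. Part 1 has one more logarithm than the bound for exhaustive penalised least squares. We do not claim that this extra factor is necessary.

## 4 Basis selection

For $r=1$, the sparsest basis can be found by dynamic programming over intervals, in the spirit of Coifman and Wickerhauser (1992). For $r\ge2$, the interaction across knots destroys that recursion, and there are $N!$ orderings to compare. Up to a constant, the comparison is unnecessary.

**Theorem 4.1** *Let $n>r$ and $x\in\mathbb R^n$, and let $d_m$ be the coefficients in the greedy transform (2) of order $r$.*

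1. *Let $d'_m$ be the coefficients of $x$ in any unbalanced spline basis of any order $r'\le r$. For every $0<p<2$,*
$$\sum_m|d_m|^p\le C_{r,p}\sum_m|d_m'|^p.\tag{6}$$

2. *For every $\lambda>0$,*
$$\sum_m\min(d_m^2,\lambda^2)\le C_rK(x,\lambda).\tag{7}$$

3. *For every $k\ge1$, there is a set $\mathcal M$ of at most $C_rk\log n$ indices with $\sum_{m\notin\mathcal M}d_m^2\le C_r\Delta_k(x)^2$. If $x$ has $k$ pieces, forward stepwise regression fits it exactly after at most $C_rk\log n$ steps.*

The competing basis in (6) may depend on both $x$ and $p$. The greedy basis does not depend on $p$.

The $|d_m|$ need not decrease. A large feature can remain invisible to every single-knot test while many knots are inserted elsewhere, so we cannot argue that each step makes good progress. Instead, we cover the domain by patches whose width is comparable to the distance to the $r$th nearest knot. The knots within a patch change only a bounded number of times while it is in use. Between these changes, its contribution to all the coefficients is represented by one fixed local vector. That vector is no larger, up to a constant, than the best available coefficient (Lemma 3). A telescoping argument then charges each such vector only twice, however many steps it survives (Lemma 4).

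### 4.1 Link to stepwise regression and change point detection

Stepwise regression is commonly stopped at its first insignificant coefficient. Theorem 3.1 fails for that rule. Take $t_0=\lceil N/2\rceil$ and $f=\sigma n^{r-1/2}\nabla^r\mathbb I_{t_0}$, which has $r+3$ pieces. Then

$$\langle f,\psi_{\emptyset,t}\rangle=\sigma n^{r-1/2}\,\nabla_*^r\psi_{\emptyset,t}(t_0),$$

which is zero for $t\ne t_0$. Let $H$ be a sampled smooth bump of width proportional to $n$, supported in $\{1,\dots,N\}$, with $H(t_0)=1$. Then

$$|\nabla_*^r\psi_{\emptyset,t_0}(t_0)|=|\langle\psi_{\emptyset,t_0},\nabla^rH\rangle|=O(n^{1/2-r}).$$

So one first-step statistic has mean $O(\sigma)$ and the others have mean zero. By a union bound, $|d_1|\le\lambda$ with probability tending to one. The stopped procedure then returns a polynomial, with loss at least $\|f\|^2\ge\sigma^2n^{2r-1}$. For $a>1$, the completed procedure has risk $O(\sigma^2\log^2n)$.

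Our results concern sparsity and estimation, and we make no claim that the retained $t_m$ estimate change points. For $r\ge2$, a retained $\psi_m$ may also have knots at earlier, discarded positions. Thus $\hat f$ has few basis coefficients but need not have few knots.

## Proofs

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $r$, unless further dependence is stated. We write $A\asymp B$ for a two-sided bound.

Let $\mathcal Iv$ be the $r$-fold cumulative sum of a finitely supported sequence $v$. Thus $\nabla^r\mathcal Iv=v$ and $\mathcal Iv(t)=\langle v,A_t^r\rangle$, where

$$A_t^l(i)=\binom{t-i+l-1}{l-1}\ \text{ for } i\le t,\qquad A_t^l(i)=0\ \text{ for } i>t.$$

Put $\bar T=T\cup(\mathbb Z\setminus\{1,\dots,N\})$, and let $R_T$ be the orthogonal projection of $\mathbb R^n$ onto $S_T^\perp$. That space is spanned by the vectors $\nabla^r\mathbb I_t$, $t\notin\bar T$. Hence, for $v\in\mathbb R^n$,

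$$v\perp S_T\iff\mathcal Iv=0\text{ on }\bar T.\tag{8}$$

**Proof of Proposition 2.1.** The Gram matrix $\Omega_T$ of these spanning vectors is positive definite and has bandwidth $r$. For $t\notin\bar T$, let $H=\Omega_T^{-1}\mathbb I_t$, extended by zero, and let $\kappa_T(t)=H(t)=\|\nabla^rH\|^2$. Then $\psi_{T,t}=\pm\kappa_T(t)^{-1/2}\nabla^rH$, which takes $O(n)$ operations to compute. Also $\langle v,\nabla^rH\rangle=\mathcal Iv(t)$ for $v\perp S_T$. This identity and Parseval's formula give

$$\langle x,\psi_{T,t}\rangle^2=\frac{\{\mathcal IR_Tx(t)\}^2}{\kappa_T(t)},\qquad \kappa_{T_m}(t)=\kappa_{T_{m-1}}(t)-\{\mathcal I\psi_m(t)\}^2.$$

Initialising $\kappa_\emptyset$ costs $O(n^2)$, and each step then costs $O(n)$. These are the Newton basis updates of Müller and Schaback (2009). □

### Discrete B-splines

Let $Y\subset\mathbb Z$ have finite complement, with points $\dots<y_j<y_{j+1}<\dots$. Put

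$$\mathcal S_Y=\{v\in\ell_2(\mathbb Z):\nabla_*^rv=0\text{ off }Y\},$$

so that $\mathcal S_{\bar T}=S_T\oplus\ell_2(\mathbb Z\setminus\{1,\dots,n\})$. Let $\rho_l(z)=\rho_l^Y(z)$ be one plus the distance from $z$ to its $l$th nearest point of $Y$. This function is 1-Lipschitz and at least one, so a bounded shift changes it by a bounded factor.

Taking divided differences in the variable $t$, define

$$M_j^l=[y_j,\dots,y_{j+l}]A_t^l,\qquad I_j=[y_j,y_{j+r}],\qquad D_j=y_{j+r}-y_j,\qquad b_j=D_j^{1/2}M_j^r.$$

We call the $b_j$ the B-splines of $Y$. They satisfy $\langle v,b_j\rangle=D_j^{1/2}[y_j,\dots,y_{j+r}]\mathcal Iv$. The first lemma records discrete forms of classical facts.

**Lemma 1**

(a) *The sequence $b_j$ is supported in $I_j$ and has at most $r$ non-zero polynomial pieces. Also $\sum_z|\nabla b_j(z)|\lesssim D_j^{-1/2}$, and for $0\le i<r$,*

$$|\nabla_*^ib_j(z)|\lesssim\frac{D_j^{-1/2}\,\mathbb I_{I_j}(z)}{\prod_{l=r-i+1}^r\rho_l(z)}.\tag{9}$$

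(b) *The $b_j$ form a Riesz basis of $\mathcal S_Y$, with $\|\sum c_jb_j\|^2\asymp\sum c_j^2$.*

**Proof.** (a) As a function of $t$, $A_t^l(z)$ is zero for $t<z$ and a polynomial of degree $l-1$ for $t\ge z$. Thus $M_j^l$ is supported in $(y_j,y_{j+l}]$. It is a polynomial of degree less than $l$ on each $(y_i,y_{i+1}]$. We have $M_j^1=\mathbb I_{(y_j,y_{j+1}]}/(y_{j+1}-y_j)$. For $l\ge2$, the identity $\nabla_*A_t^l=A_t^{l-1}$ gives

$$\nabla_*M_j^l=\frac{M_{j+1}^{l-1}-M_j^{l-1}}{y_{j+l}-y_j}.\tag{10}$$

By induction, $\|M_j^l\|_\infty\le\|\nabla_*M_j^l\|_1\lesssim(y_{j+l}-y_j)^{-1}$ and $\|M_j^l\|_1\lesssim1$.

Now apply (10) $i$ times. Each of the $2^i$ terms that is non-zero at $z$ is bounded by a constant divided by the product of the lengths of $i+1$ nested intervals containing $z$. These intervals contain $r+1,r,\dots,r-i+1$ points of $Y$, and the first is $I_j$. An interval containing $z$ and $l\ge2$ points of $Y$ has length at least $\rho_l(z)/2$. This proves (9).

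(b) The upper bound holds because $\|b_j\|\lesssim1$ and each point lies in at most $r+1$ of the $I_j$.

For the lower bound, we use de Boor's stability theorem (DeVore and Lorentz, 1993, Chapter 5). It states that if $\mathsf M_j$ is the ordinary B-spline on $\mathbb R$ with knots $y_j,\dots,y_{j+r}$ and integral one, then $u=\sum c_jD_j^{1/2}\mathsf M_j$ satisfies $\|u\|_{L_2}^2\asymp\sum c_j^2$, whatever the knots.

Take $c$ finitely supported. Let $U$ be the $r$-fold integral of $u$, and let $v=\nabla^r(U|_{\mathbb Z})$. Each $v(i)$ is an average of $u$ against a cardinal B-spline. These B-splines sum to one, so $\|v\|\le\|u\|_{L_2}$. The Peano formula $[y_j,\dots,y_{j+r}]U=\int\mathsf M_ju/r!$ gives $\langle v,\sum c_jb_j\rangle=\|u\|_{L_2}^2/r!$. Hence $\|\sum c_jb_j\|\ge\|u\|_{L_2}/r!$.

Finally, $b_j\in\mathcal S_Y$ because $\langle\nabla^r\mathbb I_t,b_j\rangle=0$ for $t\notin Y$. Suppose that $v$ is orthogonal to all the $b_j$. For large $|j|$, $b_j$ is a multiple of $\mathbb I_{y_{j+r}}$, so $v$ has finite support. On $Y$, the sequence $\mathcal Iv$ then agrees with one polynomial, and it vanishes far to the left. Thus $\mathcal Iv=0$ on $Y$, and $v\perp\mathcal S_Y$. □

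Write $G_T(g)=\max_{t\notin\bar T}|\langle g,\psi_{T,t}\rangle|$ for the best available coefficient of $g$.

**Lemma 2** *Let $t\notin\bar T$, and index the B-splines of $\bar T\cup\{t\}$ so that $y_0=t$.*

(a) *Write $\psi_{T,t}=\sum c_jb_j$ and $W_j=1+\operatorname{dist}(t,I_j)/D_j$. Then $|c_j|\lesssim q^{|j|}$ for some $q=q(r)<1$. Moreover, $\sum_{j:W_j>L}|c_j|\to0$ as $L\to\infty$, uniformly in $n$, $T$ and $t$.*

(b) *Put $\rho_l=\rho_l^{\bar T}(t)$ and $w_T(t)=\rho_1\cdots\rho_{r-1}\rho_r^{1/2}$. There is a multiple $\beta_{T,t}$ of one of the $b_j$ such that $\mathcal Iv(t)=\langle v,\beta_{T,t}\rangle$ for all $v\perp S_T$. It is supported within distance $\rho_r$ of $t$, and satisfies $\|\beta_{T,t}\|\lesssim w_T(t)$ and $\|\beta_{T,t}\|_\infty\lesssim\rho_r^{r-1}$. For all $g\in\mathbb R^n$,*

$$|\mathcal IR_Tg(t)|\lesssim w_T(t)\,G_T(g).\tag{11}$$

**Proof.** (a) The first assertion is the band matrix argument of Demko (1977). Let $\Gamma$ be the Gram matrix of the $b_j$, and let $\zeta_j=\langle\psi_{T,t},b_j\rangle$, so that $\Gamma c=\zeta$. If $t\notin I_j$, then $b_j\in\mathcal S_{\bar T}$ and $\zeta_j=0$. By Lemma 1, there are $\gamma>0$ and $q_0<1$, depending only on $r$, with $\|\mathrm{Id}-\gamma\Gamma\|\le q_0$. Therefore

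$$c=\sum_{k\ge0}c^{(k)},\qquad c^{(k)}=\gamma(\mathrm{Id}-\gamma\Gamma)^k\zeta.$$

The vector $c^{(k)}$ has norm $O(q_0^k)$ and is supported on $|j|\le r(k+1)$. This gives the geometric decay.

If $I_i$ meets $I_j$, then $\operatorname{dist}(t,I_j)\le W_iD_i$, so $W_j\le2W_i\max(1,D_i/D_j)$. By (9), $|\Gamma_{ij}|\lesssim\min(D_i/D_j,D_j/D_i)^{1/2}$. Hence $|\Gamma_{ij}|W_j^{1/2}\lesssim W_i^{1/2}$. As $W_j=1$ on the support of $\zeta$, induction gives $\sum_jW_j^{1/2}|c_j^{(k)}|\le C^{k+1}$. Consequently,

$$\sum_{j:W_j>L}|c_j|\lesssim\sum_{k\ge0}\min\big\{C^kL^{-1/2},\,(k+1)^{1/2}q_0^k\big\},$$

which tends to zero by dominated convergence.

(b) Let $z_1,\dots,z_r$ be $r$ nearest points of $\bar T$ to $t$. Together with $t$, they are the knots of some $b_j$, and $D_j\ge\rho_r/2$. By (8), for $v\perp S_T$ the divided difference of $\mathcal Iv$ at these knots is $\mathcal Iv(t)/\prod_l(t-z_l)$. So $\beta_{T,t}=D_j^{-1/2}\prod_l(t-z_l)\,b_j$ has the stated properties. Its restriction to $\{1,\dots,n\}$ lies in $S_{T\cup\{t\}}$. Thus $\langle R_Tg,\beta_{T,t}\rangle=\langle g,\psi_{T,t}\rangle\langle\psi_{T,t},\beta_{T,t}\rangle$, which gives (11). □

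By Lemmas 1(a) and 2(a), every $\psi_{T,t}$ is a linear combination of atoms, at most $r$ for each $j$, with coefficients $O(q^{|j|})$.

### Patches and epochs

Fix a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. A *site* $Q$ consists of a scale $\ell_Q\in\{1,2,4,\dots\}$ and a centre $z_Q\in\ell_Q\mathbb Z$. Put $\chi_Q(z)=\chi((z-z_Q)/\ell_Q)$. The site is *full* for $T$ if at least $r$ points of $\bar T$ lie within distance $10r\ell_Q$ of $z_Q$.

A *patch* $\alpha$ is of one of two kinds.

* It is a pair of sites $(P,Q)$ with $\ell_P=2\ell_Q$ and $|z_P-z_Q|<3\ell_Q$. Then $\chi_\alpha=\chi_P\chi_Q$, and $\alpha$ is *active* when $P$ is full and $Q$ is not.
* It is a single site $Q$ of scale one. Then $\chi_\alpha=\chi_Q$, and $\alpha$ is *active* when $Q$ is full.

In both cases, set $\ell_\alpha=\ell_Q$ and $J_\alpha(c)=\{z\in\mathbb Z:|z-z_Q|\le cr\ell_\alpha\}$. Note that $|\nabla^i\chi_\alpha|\lesssim\ell_\alpha^{-i}$ for $i\le2r$.

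Let $\Theta_\ell$ be the sum of $\chi_Q$ over the full sites of scale $\ell$. In a patch $(P,Q)$, fullness of $Q$ implies fullness of $P$. Hence $(1-\Theta_{2\ell})\Theta_\ell=0$, so $\Theta_{2\ell}-\Theta_\ell=\Theta_{2\ell}(1-\Theta_\ell)$. All sites of scale at least $n$ are full. Telescoping gives

$$\sum_{\alpha\text{ active for }T}\chi_\alpha=1.\tag{12}$$

If $\alpha$ is active for $T$, then $\ell_\alpha<n$. The window $J_\alpha(10)$ contains $O(1)$ points of $\bar T$, and fewer than $r$ if $\alpha$ is a pair. The window $J_\alpha(23)$ contains at least $r$. It follows that

$$\ell_\alpha\le\rho_r^{\bar T}(z)\le32r\ell_\alpha\qquad\text{for }z\in J_\alpha(8).\tag{13}$$

From now on we ignore patches whose $\chi_\alpha$ vanishes on $\{1,\dots,N\}$.

Until the end of Lemma 5, fix an **arbitrary** ordering $t_1,\dots,t_N$. Say that $\alpha$ is active at step $m$ if it is active for $T_{m-1}$. A full site stays full, so these steps are consecutive. Only $O(1)$ of them have $t_m\in J_\alpha(10)$, and we call each such step a *singular epoch* of $\alpha$. The other active steps form $O(1)$ maximal runs, the *regular epochs* of $\alpha$. Each epoch $e$ carries the label of its patch, and $m\in e$ means that step $m$ belongs to it.

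During a regular epoch, the knots in $J_\alpha(10)$ do not change. In particular, for each $m\in e$, the patch is active for both $T_{m-1}$ and $T_m$.

For $\psi\perp S_\emptyset$, put $h_\alpha(\psi)=\nabla^r(\chi_\alpha\mathcal I\psi)$. For a singular epoch $e=\{m\}$, define $E_e(g)=|\langle g,h_\alpha(\psi_m)\rangle|$. For a regular epoch, let $\mathcal X_e=\operatorname{span}\{\psi_m:m\in e\}$, and define

$$|\psi|_e=\|\psi\mathbb I_{J_\alpha(8)}\|+\ell_\alpha^{1/2-r}\max_{J_\alpha(8)}|\mathcal I\psi|,$$

$$E_e(g)=\sup\{|\langle g,h_\alpha(\psi)\rangle|:\ \psi\in\mathcal X_e,\ |\psi|_e\le1\}.$$

Each $E_e$ is a seminorm on $\mathbb R^n$.

**Lemma 3** *Let $e$ be an epoch of $\alpha$, and write $\ell=\ell_\alpha$ and $J=J_\alpha$.*

(a) *If $\varphi$ is an atom on an interval $I$, then $E_e(\varphi)\lesssim\min(\ell/|I|,|I|/\ell)^{1/2}$. Moreover, $E_e(\varphi)=0$ unless $J(2)$ contains an endpoint of $I$.*

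(b) *If $e$ is regular and $m\in e$, then $E_e(g)\lesssim G_{T_{m-1}}(g)$.*

(c) *If $e$ is regular, there is $g_e\in\mathbb R^n$ such that $\langle g,h_\alpha(\psi_m)\rangle=\langle g_e,\psi_m\rangle$ for all $m\in e$. It is a combination of atoms whose absolute coefficients sum to $O(E_e(g))$. It is supported in $J(40)$, and $|g_e|\lesssim E_e(g)\ell^{-1/2}$ outside $J(8)$.*

**Proof.** We begin with two local estimates. Let $e$ be regular, let $\psi\in\mathcal X_e$ with $|\psi|_e\le1$, and put $\Psi=\mathcal I\psi$. Fix $m\in e$ and write $T=T_{m-1}$ and $\rho_l=\rho_l^{\bar T}$. Since the knots in $J(10)$ do not change during $e$,

$$\Psi=0\text{ on }J(10)\cap\bar T,\qquad\nabla_*^r\psi=0\text{ on }J(10)\setminus\bar T.\tag{14}$$

Thus $\psi\mathbb I_{J(8)}\in\mathcal S_Y$ for $Y=\bar T\cup(\mathbb Z\setminus J(7))$. Its B-spline coefficients are $O(1)$ by Lemma 1(b). For $z\in J(5)$ and $l\le r$, (13) gives $\rho_l^Y(z)\ge\min(\rho_l(z),2r\ell)\gtrsim\rho_l(z)$. In particular, every $I_j$ containing $z$ has $D_j\gtrsim\ell$. By (9),

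$$|\nabla_*^i\psi(z)|\lesssim\frac{\ell^{-1/2}}{\prod_{l=r-i+1}^r\rho_l(z)},\qquad z\in J(5),\quad0\le i<r.\tag{15}$$

On $J(5)$, the difference $\Psi-\mathcal I(\psi\mathbb I_{J(5)})$ is a polynomial of degree less than $r$ and of size $O(\ell^{r-1/2})$. By Lagrange interpolation at $r$ points spaced $\ell$ apart, its $i$th differences are $O(\ell^{r-i-1/2})$. The same bound holds for those of $\mathcal I(\psi\mathbb I_{J(5)})$, by (15) with $i=0$. Hence

$$|\nabla^i\Psi(z)|\lesssim\ell^{r-i-1/2},\qquad z\in J(4),\quad0\le i\le r.\tag{16}$$

Estimate (16) also holds for $\psi=\psi_m$ when $e=\{m\}$ is singular. Indeed, $\rho_{r+1}^{\bar T_m}\ge\rho_r^{\bar T_{m-1}}\ge\ell$ on $J(8)$, so Lemma 1 gives $|\psi_m|\lesssim\ell^{-1/2}$ there. Lemma 2(b) gives $|\mathcal I\psi_m|\lesssim\ell^{r-1/2}$ there. These are the only two bounds used to derive (16).

We shall also use the product rule

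$$\nabla^k(\chi_\alpha\Psi)(z)=\sum_{i=0}^k\binom ki\nabla^{k-i}\chi_\alpha(z-i)\,\nabla^i\Psi(z).\tag{17}$$

(a) By (16) and (17), $h=h_\alpha(\psi)$ satisfies $|h|\lesssim\ell^{-1/2}$. It is supported in $J(2)$ and annihilates polynomials of degree less than $r$. An atom satisfies $|\varphi|\lesssim|I|^{-1/2}$, by equivalence of norms on polynomials. Both assertions follow.

(b) By (14), $\chi_\alpha\Psi$ vanishes on $\bar T$, so $h\perp S_T$. With $F=\mathcal IR_Tg$, summation by parts gives

$$\langle g,h\rangle=\langle\nabla^rF,h\rangle=(-1)^r\sum_{t\in J(2)\setminus\bar T}F(t)\,\nabla^{2r}(\chi_\alpha\Psi)(t+r).$$

Expand the last factor by (17) with $k=2r$. There are three cases.

* The term $i=2r$ vanishes by (14).
* A term with $i\le r$ is $O(\ell^{-r-1/2})$ by (16), while $w_T(t)\lesssim\ell^{r-1/2}$.
* A term with $i=r+j$, $0<j<r$, is $O\big(\ell^{j-r-1/2}/\prod_{l=r-j+1}^r\rho_l(t)\big)$ by (15), while $w_T(t)\lesssim\ell^{r-j-1/2}\prod_{l=r-j+1}^r\rho_l(t)$ by (13).

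So every term, multiplied by $w_T(t)$, is $O(\ell^{-1})$. There are $O(\ell)$ values of $t$, and (11) yields $|\langle g,h\rangle|\lesssim G_T(g)$.

(c) Regard $\psi\mapsto\langle g,h_\alpha(\psi)\rangle$ as a functional of the restrictions of $\psi$ and $\mathcal I\psi$ to $J(8)$. By the Hahn–Banach theorem, on $\mathcal X_e$ it equals

$$\langle u,\psi\mathbb I_{J(8)}\rangle+\ell^{1/2-r}\sum_{z\in J(8)}\mu_z\,\mathcal I\psi(z),\qquad\text{with }\ \|u\|\le E_e(g),\quad\sum_z|\mu_z|\le E_e(g).$$

By projection, we may take $u$ in $\{\psi\mathbb I_{J(8)}:\psi\in\mathcal X_e\}$. It then has $O(1)$ polynomial pieces. Let $T'$ be the knot set just before the first step of $e$, so that $\mathcal X_e\perp S_{T'}$. Take $g_e$ to be the restriction to $\{1,\dots,n\}$ of

$$u+\ell^{1/2-r}\sum_{z\in J(8)\setminus\bar T'}\mu_z\,\beta_{T',z}.$$

Lemma 2(b) and (13) give the required properties. □

### Bounds for an arbitrary ordering

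**Lemma 4** *Let $\mathcal E$ be a set of regular epochs, each with $E_e(g)\le\Lambda$, and put $v_m=\sum_{e\in\mathcal E:\,m\in e}g_e$. Then*

$$\sum_{m=1}^N\langle v_m,\psi_m\rangle^2\lesssim\Lambda\sum_{e\in\mathcal E}E_e(g).$$

**Proof.** Set $v_0=v_{N+1}=0$ and $R_m=R_{T_m}$. We first show that for every atom $\varphi$ and $0\le m\le N$,

$$|\langle R_m\varphi,v_m+v_{m+1}\rangle|\lesssim\Lambda.\tag{18}$$

An atom has at most $2r$ knots. Inserting them one by one expresses $R_m\varphi$ as a combination of at most $2r$ vectors $\psi_{T,t}$ with $T\supset T_m$, with coefficients bounded by one. By Lemma 2(a), it is enough to prove (18) with $R_m\varphi$ replaced by a B-spline $b_j$ of some $Y\supset\bar T_m$.

Every patch contributing to $v_m+v_{m+1}$ is active for $T_m$ and contributes at most twice. Its window $J_\alpha(40)$ contains a point of $Y$. If this window meets $I_j$, it must therefore contain one of the $r+1$ knots of $b_j$. So only $O(1)$ patches of each scale $\ell$ matter. We bound their contributions using Lemma 3(c), which implies $\|g_e\|\lesssim\Lambda$ and $\|g_e\|_1\lesssim\Lambda\ell^{1/2}$.

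* If $\ell\le D_j$, then $|\langle b_j,g_e\rangle|\lesssim\Lambda(\ell/D_j)^{1/2}$.
* If $\ell>D_j$ and $I_j$ misses $J_\alpha(8)$, then $|\langle b_j,g_e\rangle|\lesssim\Lambda(D_j/\ell)^{1/2}$.
* If $\ell>D_j$ and $I_j$ meets $J_\alpha(8)$, then (13) gives $\ell\asymp D_j+\rho_r^{\bar T_m}(y_j)$. There are $O(1)$ such scales, and $|\langle b_j,g_e\rangle|\lesssim\Lambda$.

Summing over dyadic $\ell$ proves (18).

Since $\langle v_m,\psi_m\rangle^2=\|R_{m-1}v_m\|^2-\|R_mv_m\|^2$, shifting the index gives

$$\sum_{m=1}^N\langle v_m,\psi_m\rangle^2=\sum_{m=0}^N\big(\|R_mv_{m+1}\|^2-\|R_mv_m\|^2\big)=\sum_{m=0}^N\langle R_m(v_{m+1}-v_m),\,v_{m+1}+v_m\rangle.$$

Each $g_e$ occurs in exactly two of the differences $v_{m+1}-v_m$, at the start and at the end of its epoch. Expand it in atoms by Lemma 3(c) and apply (18). □

**Lemma 5** *Let $g=\sum_jc_j\varphi_j$ be a combination of atoms, and let $\lambda>0$ and $0<\theta\le1$. Put*

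$$\mathcal N=\sum_j\log\big(1+\min(|c_j|/\lambda,n)\big),\qquad G_m=G_{T_{m-1}}(g).$$

*For every ordering of the knots,*

$$\sum_{m:\,G_m\le2\lambda}\langle g,\psi_m\rangle^2\lesssim\lambda^2\mathcal N,\tag{19}$$

$$\#\big\{m:\ |\langle g,\psi_m\rangle|\ge\theta\max(G_m,\lambda)\big\}\lesssim\theta^{-2}\mathcal N.\tag{20}$$

**Proof.** By Lemma 3(a), an atom $\varphi$ has $E_e(\varphi)\ne0$ for only $O(1)$ epochs at each of the $O(\log n)$ scales. The bounds on these values decay geometrically away from the scale of the atom. Hence $\sum_e\min(uE_e(\varphi),1)\lesssim\log(1+\min(u,n))$ for $u\ge0$. Writing $E_e=E_e(g)$, subadditivity gives

$$\sum_e\min(E_e/\lambda,1)\lesssim\mathcal N.\tag{21}$$

By (12), $\psi_m$ is the sum of $h_\alpha(\psi_m)$ over the patches active at step $m$. Therefore $\langle g,\psi_m\rangle=\omega_m+\xi_m$, where

$$\omega_m=\sum_{e\text{ regular},\ m\in e}\langle g_e,\psi_m\rangle,\qquad|\xi_m|\le\sum_{e\text{ singular},\ m\in e}E_e.$$

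A singular epoch contains a single step, so (21) implies

$$\sum_m\min(|\xi_m|/\lambda,1)\lesssim\mathcal N.\tag{22}$$

If $G_m\le2\mu$, then every regular epoch containing $m$ has $E_e\le C\mu$, by Lemma 3(b). Applying Lemma 4 to all regular epochs with $E_e\le C\mu$, we obtain

$$\sum_{m:\,G_m\le2\mu}\omega_m^2\lesssim\mu\sum_{e:\,E_e\le C\mu}E_e\qquad\text{for every }\mu>0.\tag{23}$$

When $G_m\le2\lambda$, we have $|\langle g,\psi_m\rangle|\le|\omega_m|+\min(|\xi_m|,2\lambda)$. So (19) follows from (21), (22) and (23) with $\mu=\lambda$.

Among the steps counted in (20), those with $|\xi_m|\ge\theta\lambda/2$ number $O(\mathcal N/\theta)$, by (22). Group the others by the value $\mu\in\{\lambda,2\lambda,4\lambda,\dots\}$ for which $\mu\le\max(G_m,\lambda)<2\mu$. They satisfy $|\omega_m|\ge\theta\mu/2$. By (23), their number is at most a constant times

$$\theta^{-2}\sum_e\ \sum_{\mu\ge\max(\lambda,E_e/C)}\frac{E_e}{\mu}\lesssim\theta^{-2}\sum_e\min(E_e/\lambda,1).$$

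Now use (21). □

Lemma 5 is deterministic and covers all orderings. We may therefore apply it to an ordering chosen from noisy data.

**Lemma 6** *Let $\lambda>0$ and $0<\eta<1$. Suppose that $x=f+v$, where $|\langle v,\psi_{T,t}\rangle|\le(1-\eta)\lambda$ for all $T,t$. Then the greedy transform of $x$ satisfies*

$$\lambda^2\,\#\{m:|d_m|>\lambda\}+\sum_{m:\,|d_m|\le\lambda}\langle f,\psi_m\rangle^2\le C_{r,\eta}K(f,\lambda).$$

**Proof.** Take any decomposition $f=\pi+g+u$, with $\pi\in S_\emptyset$ and $g$ a combination of atoms. Its cost in (4) is $\|u\|^2+\lambda^2\mathcal N$.

Fix $\gamma\in(0,1)$, and modify the decomposition by matching pursuit (Mallat and Zhang, 1993). While some atom $\varphi$ has $c=\langle u,\varphi\rangle$ with $|c|>\gamma\lambda$, move $c\varphi$ from $u$ to $g$. This lowers $\|u\|^2$ by $c^2$ and raises $\lambda^2\mathcal N$ by at most $\lambda|c|\le c^2/\gamma$. The process terminates, and it multiplies the cost by at most $1/\gamma$. Afterwards, Lemma 2(a) gives $|\langle u,\psi_{T,t}\rangle|\lesssim\gamma\lambda$. For a small enough $\gamma=\gamma(r,\eta)$, we thus have

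$$|\langle x-g,\psi_{T,t}\rangle|\le(1-\eta/2)\lambda\qquad\text{for all }T,t.$$

By the greedy rule (2), $G_m=G_{T_{m-1}}(g)\le|d_m|+\lambda$. If $|d_m|\le\lambda$, then $G_m\le2\lambda$. So (19) and Bessel's inequality give

$$\sum_{m:\,|d_m|\le\lambda}\langle f,\psi_m\rangle^2\lesssim\|u\|^2+\lambda^2\mathcal N.$$

If $|d_m|>\lambda$, then $|\langle g,\psi_m\rangle|\ge\eta|d_m|/2\ge(\eta/4)\max(G_m,\lambda)$. By (20), there are $O(\eta^{-2}\mathcal N)$ such steps. Take the infimum over the initial decomposition. □

### Sparsity and risk

**Proof of Theorem 4.1.** Part 2 is Lemma 6 with $v=0$.

For part 1, let constants depend also on $p$. In (4), approximate $x$ by its polynomial part in the competing transform, together with the terms having $|d_m'|>\lambda$. Atoms of order $r'$ are also atoms of order $r$. So Lemma 2(a), at order $r'$, expands each retained term in atoms with geometrically decaying coefficients. As $\log(1+u)\lesssim u^{p/2}$, (7) gives

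$$\sum_m\min(d_m^2,\lambda^2)\lesssim\sum_{|d'_m|\le\lambda}|d_m'|^2+\lambda^{2-p/2}\sum_{|d_m'|>\lambda}|d_m'|^{p/2}.$$

Multiply by $\lambda^{p-3}$ and integrate over $\lambda>0$. The left side becomes $\{p^{-1}+(2-p)^{-1}\}\sum|d_m|^p$. The right side becomes $\{(2-p)^{-1}+2p^{-1}\}\sum|d_m'|^p$. This proves (6).

For part 3, the definition of $K$ gives

$$K(x,\lambda)\le\Delta_k(x)^2+\lambda^2k\log(1+n).\tag{24}$$

If $\Delta_k(x)>0$, use (7) with $\lambda^2=\Delta_k(x)^2/(k\log n)$, and take $\mathcal M=\{m:|d_m|>\lambda\}$. If $\Delta_k(x)=0$, divide (7) by $\lambda^2$ and let $\lambda\to0$. This shows that only $O(k\log n)$ coefficients are non-zero. Finally, $d_m=0$ implies $R_{T_{m-1}}x=0$, by (2) and (11). So the non-zero coefficients all come first. □

To reach the universal threshold, we need to show that the whole library is no more correlated with noise than about $n$ fixed directions.

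**Lemma 7** *For each $\eta>0$, there is $C_0=C_0(r,\eta)$ with the following property. For every $n>r$, there is a family $\mathcal V$ of at most $n(1+\log_2n)^{C_0}$ subspaces of $\mathbb R^n$, each of dimension at most $C_0$, such that*

$$\max_{T,t}|\langle v,\psi_{T,t}\rangle|\le(1+\eta)\max_{V\in\mathcal V}\|P_Vv\|\qquad\text{for all }v\in\mathbb R^n.$$

**Proof.** Let $L'$ be a large integer, chosen below. For $1\le t\le n$ and $1\le2^i\le n$, consider the dyadic intervals of length $2^i$ at distance at most $L'2^i$ from $t$. Let $V_{t,i}$ be the span of their indicators, restricted to $\{1,\dots,n\}$. Let $\mathcal V$ consist of all sums $V_{t,i_1}+\dots+V_{t,i_{L'}}$, and put $\nu=\max_{V\in\mathcal V}\|P_Vv\|$.

Any interval $I$ is a disjoint union of dyadic intervals, at most two of each length. So $|\sum_Iv|\lesssim\nu|I|^{1/2}$, with a constant independent of $L'$. Summation by parts gives

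$$|\langle v,u\rangle|\lesssim\nu|I|^{1/2}\|\nabla u\|_1\qquad\text{for }u\text{ supported in }I.\tag{25}$$

In particular, $|\langle v,b_j\rangle|\lesssim\nu$ for every B-spline.

Fix $\tau\in(0,1)$ and expand $\psi_{T,t}=\sum c_jb_j$. By Lemma 2(a), there is $L=L(r,\tau)$ such that the indices outside $\mathcal J=\{j:|j|\le L,\ W_j\le L\}$ have $\sum|c_j|\le\tau$.

For $j\in\mathcal J$, choose $i$ with $2^i\le\max(1,\tau D_j)<2^{i+1}$. Since $D_j\le n$, we have $2^i\le n$. Let $\tilde b_j$ be obtained by averaging $b_j$ over each dyadic interval of length $2^i$. If $i=0$, then $\tilde b_j=b_j$. Otherwise, on each such interval, $|b_j-\tilde b_j|$ is at most the variation of $b_j$ there. These variations sum to $O(D_j^{-1/2})$. Applying (25) on each interval, we get

$$\|b_j-\tilde b_j\|\lesssim\tau^{1/2},\qquad|\langle v,b_j-\tilde b_j\rangle|\lesssim\tau^{1/2}\nu.$$

The interval $I_j$ lies within distance $LD_j<2L\cdot2^i/\tau$ of $t$. Take $L'\ge2L/\tau+1$. Then the restriction of $\sum_{j\in\mathcal J}c_j\tilde b_j$ to $\{1,\dots,n\}$ lies in a member of $\mathcal V$, and has norm at most $1+C\tau^{1/2}$. It follows that $|\langle v,\psi_{T,t}\rangle|\le(1+C'\tau^{1/2})\nu$, with $C'$ depending only on $r$. Choose $\tau$ small. □

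**Proof of Theorem 3.1.** In proving (5), we may take $\sigma=1$ by scaling, and constants may depend on $r,a,\delta$. Choose $\eta\in(0,1/2)$ so that

$$a':=a(1-\eta)^2(1-2\eta)^2>a-\delta.$$

Take $\mathcal V$ from Lemma 7, and put $\lambda_1=(1-2\eta)\lambda$.

We move the excessive part of the noise into the signal, using a penalised projection of the kind studied by Birgé and Massart (2001). For $\mathcal U\subset\mathcal V$, let $P_{\mathcal U}$ be the projection onto the sum of its members, taken as zero if $\mathcal U$ is empty. Let $\mathcal U^*$ maximise $\|P_{\mathcal U}\varepsilon\|^2-\lambda_1^2|\mathcal U|$. Put $\varepsilon'=P_{\mathcal U^*}\varepsilon$ and $\varepsilon''=\varepsilon-\varepsilon'$. For every $V\in\mathcal V$, maximality gives

$$\|P_V\varepsilon''\|^2\le\|P_{\mathcal U^*\cup\{V\}}\varepsilon\|^2-\|P_{\mathcal U^*}\varepsilon\|^2\le\lambda_1^2.$$

Hence $|\langle\varepsilon'',\psi_{T,t}\rangle|\le(1+\eta)\lambda_1\le(1-\eta)\lambda$ for all $T,t$. With $f^+=f+\varepsilon'$, we have

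$$\|\hat f-f^+\|^2=\|P_\emptyset\varepsilon''\|^2+\sum_{|d_m|>\lambda}\langle\varepsilon'',\psi_m\rangle^2+\sum_{|d_m|\le\lambda}\langle f^+,\psi_m\rangle^2,$$

where $P_\emptyset$ is the polynomial projection in (3). Lemma 6 bounds the two sums by a multiple of $K(f^+,\lambda)\le2K(f,\lambda)+2\|\varepsilon'\|^2$. Since $\mathbb E\|P_\emptyset\varepsilon\|^2=r$,

$$\mathbb E\|\hat f-f\|^2\lesssim K(f,\lambda)+1+\mathbb E\|\varepsilon'\|^2.\tag{26}$$

Let $Z=\max_{\mathcal U}\{\|P_{\mathcal U}\varepsilon\|^2-(1-\eta)\lambda_1^2|\mathcal U|\}$. Comparing $\mathcal U^*$ with the empty family gives $\|\varepsilon'\|^2\ge\lambda_1^2|\mathcal U^*|$, so $Z\ge\eta\|\varepsilon'\|^2$. For fixed $\mathcal U$, $\|P_{\mathcal U}\varepsilon\|^2$ is chi-squared with at most $C_0|\mathcal U|$ degrees of freedom. Therefore

$$\mathbb E\,e^{(1-\eta)Z/2}\le\sum_{\mathcal U\subset\mathcal V}\big(\eta^{-C_0/2}n^{-a'}\big)^{|\mathcal U|}\le\exp\big(\eta^{-C_0/2}n^{-a'}|\mathcal V|\big).$$

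By Jensen's inequality, $\mathbb E\|\varepsilon'\|^2\lesssim n^{-a'}|\mathcal V|\lesssim n^{1-a+\delta}$. Together with (26), this proves (5).

Part 1 follows from (24) and (5) with $\delta=a-1$.

For part 2, return to general $\sigma$ and let constants depend also on $s$. Put $p=2/(2s+1)$ and $B_n=B\sqrt n$. Let $g_i$ be a best approximation to $f\in\mathcal A^s(B)$ with $2^i$ pieces, so that $g_0\in S_\emptyset$. The difference $g_i-g_{i-1}$ is a combination of at most $2^{i+1}$ orthonormal atoms, and has norm $O(B_n2^{-is})$. By Hölder's inequality, its coefficients satisfy $\sum|c_j|^{p/2}\lesssim B_n^{p/2}2^{i/2}$. Write $g_i$ as a telescoping sum in (4), and use $\log(1+u)\lesssim u^{p/2}$. This gives

$$K(f,\lambda)\lesssim B_n^22^{-2is}+\lambda^{2-p/2}B_n^{p/2}2^{i/2}.$$

If $B_n>\lambda$, choose $2^i\asymp(B_n/\lambda)^p$. Otherwise, use $K(f,\lambda)\le\Delta_1(f)^2\le B_n^2$. In both cases $K(f,\lambda)\lesssim B_n^p\lambda^{2-p}$. The upper bound now follows from (5) with $\delta=p/2$.

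The lower bound is the usual argument for sparse vectors. Take $k_0=\lfloor c(n/\log n)^{1/(2s+1)}\rfloor$ disjoint blocks of length $n_0=\lfloor n/k_0\rfloor$. In each block, independently, place one spike of height $h=\sigma(\log n_0)^{1/2}/2$ at a uniformly random position. The resulting vector has $2k_0+1$ pieces and norm $hk_0^{1/2}$. For $c=c(s,B,\sigma)$ small enough, this norm is at most $B_n(2k_0)^{-s}$, so the vector lies in $\mathcal A^s(B)$.

Within a block, the Kullback–Leibler divergence between two positions is $(\log n_0)/4$. For $n_0\ge16$, Fano's inequality shows that any rule misidentifies the position with probability at least $1/2$. Two candidate vectors are at distance $\sqrt2h$, so every estimator has Bayes risk at least $h^2/4$ in each block. Since $\log n_0\asymp\log n$, the total $k_0h^2/4$ is of order $n(\log n/n)^{2s/(2s+1)}$. □
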